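# Relevant changes in an arbitrary mean: an asymptotically most powerful mass excess test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in the means $\mu_1,\dots,\mu_n$ of a time series is relevant in the mass excess sense if they differ from a baseline by more than $c$ for more than a fraction $\Delta$ of the time. The available tests are justified when the means lie on a smooth curve. We ask what can be detected if the level must hold for *every* mean vector in $\mathbb R^n$. We construct such a test for locally stationary errors whose variance is known or can be measured. At a smooth trend it detects an excess duration of order $n^{-1/5}$ if the critical roots are regular, and of order $n^{-1/(4v+5)}$ if they have order $v$. For Gaussian white noise we determine the power envelope, with its constant, uniformly over a ball of smooth trends and without any condition on the roots. The new test attains this envelope. Both the information on the variance and the time order of the data are shown to be necessary.

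## 1. Introduction

In a long record, a test for a constant mean will detect changes too small to matter. Dette and Wied (2016) therefore test whether a jump exceeds a given size. Dette and Wu (2019) treat gradual changes and require both a size and a duration. In the model

$$X_i=\mu_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with baseline $\mu_0$, level $c>0$ and threshold $\Delta\in(0,1)$, their hypotheses are

$$H_0:T_{n,c}\le\Delta\quad\text{versus}\quad H_1:T_{n,c}>\Delta,\qquad T_{n,c}=\frac1n\#\{i:|\mu_i-\mu_0|>c\}.\tag{1.2}$$

They take $\mu_i=\mu(i/n)$ for a smooth function $\mu$, so that $T_{n,c}$ can be replaced by the Lebesgue measure $T_c$ of $\{t:|\mu(t)-\mu_0|>c\}$. Their test uses a local linear estimator of $\mu$. Later work on gradual relevant changes also assumes a regular mean function [see Bücher, Dette and Heinrichs (2021), Bastian and Dette (2025) and Heinrichs (2026)].

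The hypotheses (1.2) involve no smoothness. Moreover, the threshold $\Delta$ is there to distinguish a lasting change from brief excursions, and brief excursions are what smoothness rules out. A mean with a spike of height $2cK$ at every $K$th time point has $T_{n,c}\approx1/K$, yet all its local averages are close to $\mu_0+2c$. This suggests the following question.

> How small an excess $T_{n,c}-\Delta$ can be detected at a smooth trend by a test whose level holds for all $(\mu_1,\dots,\mu_n)\in\mathbb R^n$?

One might expect very little. In this generality no single $\mu_i$ can be estimated consistently, and confidence bands cannot adapt to smoothness [Low (1997), Genovese and Wasserman (2008)]. Nevertheless polynomial rates are possible, and the optimal power can be found exactly.

- Given information on the error variance, we construct a test whose asymptotic level holds uniformly over the whole null hypothesis, for locally stationary errors (Theorem 3.1).
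- We compute its power along arbitrary sequences of smooth trends (Theorem 3.2). The detectable excess is of order $n^{-1/(4v+5)}$ at roots of order $v$ (Corollary 3.1). The test does not use $v$.
- For Gaussian white noise no valid test has larger limiting power at any such sequence, even if it is designed for that sequence (Theorem 4.1).
- Without information on the variance a fixed positive excess can go undetected. Without the time order no polynomial rate is possible (Propositions 4.1 and 4.2).

Two lines of work are close to ours. In multiple testing, $H_0$ is a partial conjunction hypothesis [Benjamini and Heller (2008)], and lower confidence bounds for the number of nonzero effects were given by Meinshausen and Rice (2006). Brennan, Vinayak and Jamieson (2020) bound the fraction of effects above a threshold. They find the order of the sample size needed when the effects take two values, with a lower bound based on nearby two-point mixtures. These procedures are symmetric in the observations, so Proposition 4.2 applies to them.

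The second line concerns confidence balls with coverage over $\mathbb R^n$ [Li (1989), Baraud (2004); see also Robins and van der Vaart (2006)]. From it we take the idea of estimating squared deviations from a pilot estimator unbiasedly. The normalized radius of such a ball is at least of order $n^{-1/4}$. Near a regular root, a perturbation of normalized length $O(a^{3/2})$ lowers $T_{n,c}$ by $a$. Checking whether the ball meets $H_0$ therefore gives at best the rate $n^{-1/6}$. To our knowledge, neither the rates nor the power envelope found below have appeared before.

Section 2 introduces the test and the assumptions. Its level and power are studied in Section 3 and its optimality in Section 4. Section 5 discusses extensions and limitations. The proofs are given in Sections 6 and 7.

## 2. Estimation and basic assumptions

Throughout, $c>0$ and $\alpha,\Delta_0\in(0,1)$ are fixed, and $\Delta\in[\Delta_0,1)$ may depend on $n$. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

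### 2.1 A quadratic lower bound for the mass excess

We start from the inequality behind Cantelli's bound:

$$2u\theta-u^2\theta^2=1-(1-u\theta)^2\le\mathbf 1(\theta>0)\qquad(u\ge0,\ \theta\in\mathbb R).\tag{2.1}$$

If $Y$ has mean $\theta$ and variance $\sigma^2$, then $2uY-u^2(Y^2-\sigma^2)$ is unbiased for the left-hand side. Summing over time gives an unbiased estimate of a lower bound for $nT_{n,c}$, whatever the means are. Smoothness is needed only to choose good weights $u$.

For large $u$ the variance of a summand is essentially proportional to $u^4$. If $\theta$ is believed to equal $x\ge0$, we therefore maximize $2ux-u^2x^2-h^4u^4/2$, where $h>0$ plays the role of a Lagrange multiplier. The maximizer is $u=g(x/h)/h$, where $q(y)\in[0,1)$ and $g(y)$ are defined for $y\ge0$ by

$$q^3=y^4(1-q),\qquad g=q/y,\qquad g(0)=0.\tag{2.2}$$

Note that $g^4=q(1-q)$. For $x\in[0,\infty)^n$ put

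$$u_i(h)=\frac{g(x_i/h)}h,\qquad M(h)=\sum_{i=1}^nq(x_i/h),\qquad V(h)=\sum_{i=1}^ng^4(x_i/h),\tag{2.3}$$

$$I(h)=h^2V(h)^{1/2},\qquad d(h)=\Big(\sum_{i=1}^nu_i^4(h)\Big)^{1/2}=\frac{I(h)}{h^4}=\frac{V(h)}{I(h)}.$$

The function $M$ is a smoothed count. If $x\neq0$, it decreases continuously and strictly from $\#\{i:x_i>0\}$ to $0$. When $\theta_i=x_i$, the left-hand sides of (2.1) add up to $M(h)+V(h)$.

### 2.2 Locally stationary errors and calibration

We use the framework of Wu (2005) and Zhou and Wu (2009). Let $(\eta_i)_{i\in\mathbb Z}$ be i.i.d. and $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$. Let $\mathcal F_i^*$ be obtained from $\mathcal F_i$ by replacing $\eta_0$ with an independent copy. A filter $G$ is called *$p$-regular* if, for some $C<\infty$ and $\chi\in(0,1)$, all $s,t\in[0,1]$ and all $j\ge0$,

$$\|G(t,\mathcal F_0)\|_p\le C,\quad \|G(t,\mathcal F_0)-G(s,\mathcal F_0)\|_p\le C|t-s|,\quad \|G(t,\mathcal F_j)-G(t,\mathcal F_j^*)\|_p\le C\chi^j.$$

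**Assumption 2.1.** The errors are $\epsilon_i=G(i/n,\mathcal F_i)$ for a centered $4$-regular filter $G$. There are variance proxies $s_i=\tilde G(i/n,\mathcal F_i)$, where $\tilde G$ is $2$-regular and $\mathbb E\tilde G(t,\mathcal F_0)=\mathbb EG^2(t,\mathcal F_0)$. The long-run variance $\tau^2(t)$ of the stationary sequence $(\tilde G-G^2)(t,\mathcal F_i)$ satisfies $\inf_t\tau(t)>0$.

**Assumption 2.2.** We observe statistics $\hat\mu_0,\hat s_1,\dots,\hat s_n$ and $\hat\tau(\cdot)$ which do not depend on $\mu_1,\dots,\mu_n$, and $\hat\mu_0$ is $\mathcal F_0$-measurable. For a known number $0\le e_n\le n^{-1/2}\log n$,

$$\mathbb P\big(|\hat\mu_0-\mu_0|\le e_n,\ \max_i|\hat s_i-s_i|\le e_n\big)\to1,\qquad \sup_t|\hat\tau(t)-\tau(t)|=o_P(1).$$

Here are three situations in which these assumptions can be met.

(a) *Known error law and baseline.* Take $\hat s_i=s_i=\mathbb E\epsilon_i^2$ and $e_n=0$.

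(b) *An in-control record.* Suppose that the errors are stationary and $8$-regular, and that $X_i=\mu_0+\epsilon_i$ is also observed for $-n_0<i\le0$, with $n_0\asymp n$. Use the sample mean and variance of this record and $e_n=n^{-1/2}\log n$. For $\hat\tau^2$, add the sample autocovariances of the squared residuals up to lag $\log n$.

(c) *Duplicate measurements.* Suppose that $\mu_0$ is a known target and that we observe two independent copies $X_i^{(1)},X_i^{(2)}$ of (1.1). The errors may be non-stationary, with unknown local autocovariances $\gamma_j(t)$ and $\inf_t\gamma_0(t)>0$. Let $X_i$ be the average of the copies, $\hat s_i=s_i=(X_i^{(1)}-X_i^{(2)})^2/4$ and $e_n=0$. Then $\tau^2(t)=\sum_j\gamma_j^2(t)$. The series $(X_i^{(1)}-X_i^{(2)})/\sqrt2$ is free of the mean and has local autocovariances $\gamma_j(t)$. Estimate these for $|j|\le\log n$ on $\lfloor n^{1/4}\rfloor$ blocks of nearly equal length. Chebyshev's inequality and a union bound show that the resulting $\hat\tau$ is uniformly consistent.

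### 2.3 The test

Set $\ell=\lceil\log^2n\rceil$, $k=\lceil n^{4/5}\rceil$, $h_+=n^{-1/5}\log n$ and $\kappa_n=1+1/\log n$. Let $\mathcal H$ be the set of points $h_+\kappa_n^{-j}$, $j=0,1,\dots$, which are at least $n^{-1/3}$.

**Algorithm 2.1.**

1. Let $i^*=\ell(\lceil i/\ell\rceil-2)$, so that $\ell<i-i^*\le2\ell$. If $i^*<2k$, put $\hat m_i=0$. Otherwise forecast $\mu_i-\mu_0$ by the Jackknife combination [Schucany and Sommers (1977)]
$$\hat m_i=\frac2k\sum_{j=0}^{k-1}X_{i^*-j}-\frac1{2k}\sum_{j=0}^{2k-1}X_{i^*-j}-\hat\mu_0.\tag{2.4}$$
Put $\hat x_i=(|\hat m_i|-c)_+$, and let $\hat\omega_i\in\{-1,1\}$ be the sign of $\hat m_i$. A hat on a quantity from Section 2.1 means that it is computed from $\hat x$.

2. Let $\hat h$ be the largest $h\in\mathcal H$ with $\hat M(h)\ge n\Delta$. If there is none, or if $\hat I(\hat h)<1/\log n$, do not reject.

3. With $Y_i=\hat\omega_i(X_i-\hat\mu_0)-c-e_n$, calculate
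$$S(h)=\sum_{i=1}^n\big\{2\hat u_i(h)Y_i-\hat u_i^2(h)(Y_i^2-\hat s_i+e_n)\big\},\qquad \hat D^2(h)=\sum_{i=1}^n\hat u_i^4(h)\hat\tau^2(i/n).$$

4. Reject $H_0$ if
$$S(\hat h)>n\Delta+z\hat D(\hat h).\tag{2.5}$$

## 3. Level and power

Our first result places no restriction on the means. They need not even be bounded.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*

$$\limsup_{n\to\infty}\ \sup_{\Delta\in[\Delta_0,1)}\ \sup_{(\mu_1,\dots,\mu_n):\,T_{n,c}\le\Delta}\mathbb P\big(\text{test (2.5) rejects}\big)\le\alpha.$$

To describe the power, let $\mathcal S_L$ be the class of differentiable functions $\mu$ on $[0,1]$ such that $\mu(0)=\mu_0$, $|\mu'|\le L$ and $\mu'$ is $L$-Lipschitz. The constant $L$ is fixed and is not used by the test. For $\mu\in\mathcal S_L$ put $\mu_i=\mu(i/n)$, and compute (2.3) from

$$x_i=(|\mu_i-\mu_0|-c)_+.$$

If $T_{n,c}>\Delta$, there is a unique $h_\mu$ with $M(h_\mu)=n\Delta$. We define

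$$\Lambda_n(\mu)=\frac{V(h_\mu)}{D(h_\mu)},\qquad D^2(h)=\sum_{i=1}^nu_i^4(h)\tau^2(i/n).\tag{3.1}$$

Thus $\Lambda_n(\mu)\asymp I(h_\mu)$, and $\Lambda_n(\mu)=I(h_\mu)/\tau$ if $\tau$ is constant.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Let $\mu\in\mathcal S_L$ and $\Delta<T_{n,c}$ depend on $n$ in such a way that $\Lambda_n(\mu)\to\Lambda\in(0,\infty]$. Put $h_n=\min(h_\mu,h_+)$ and suppose that*

$$e_n\sum_{i=1}^nu_i^2(h_n)=o(V(h_n)).\tag{3.2}$$

*Then $\mathbb P(\text{test (2.5) rejects})\to\Phi(\Lambda-z)$.*

Since $\sum u_i^2\le\sqrt n\,V/I$, condition (3.2) holds whenever $\sqrt n\,e_n=o(I(h_n))$. This is automatic in situations (a) and (c). It also holds for fixed $\mu$ and fixed $\Delta<T_c$, because then $h_n=h_+$ eventually and $I(h_+)\gtrsim\log^{5/2}n$ by Lemma 7.3. Hence the test is consistent.

Theorem 3.2 makes no assumption on the roots of $|\mu(t)-\mu_0|=c$. They may be numerous, may merge as $n$ grows, or may fill an interval. For isolated roots the power is explicit.

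**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold. Fix a piecewise monotone $\mu\in\mathcal S_L$ with $T_c>\Delta_0$ and finitely many roots $t_j$. Suppose that, for some $v\ge0$, the part of $\{t:0<|\mu(t)-\mu_0|-c\le x\}$ near $t_j$ has measure $(A_j+o(1))x^{1/(v+1)}$ as $x\downarrow0$, where $A=\sum_jA_j>0$. If*

$$\Delta=T_c-b\,n^{-1/(4v+5)},\qquad b>0,$$

*then the rejection probability converges to $\Phi(\Lambda-z)$ with*

$$\Lambda=\frac1{\bar\tau}\Big(\frac{2b}{4v+5}\Big)^{1/2}\Big(\frac b{A\beta_v}\Big)^{2v+2}.\tag{3.3}$$

*Here $\bar\tau^2=\sum_jA_j\tau^2(t_j)/A$, and $\beta_v=\mathrm B\big(1+\frac3{4(v+1)},1-\frac1{4(v+1)}\big)$ is a value of the Beta function.*

**Remark 3.1.** If the trend crosses the level at an interior root of critical order $v$, then $A_j=\{(v+1)!/|\mu^{(v+1)}(t_j)|\}^{1/(v+1)}$. For regular roots and i.i.d. $\mathcal N(0,\sigma^2)$ errors in situation (a) or (b), formula (3.3) becomes

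$$\Lambda\approx0.623\ \frac{b^{5/2}}{\sigma^2\big(\sum_j1/|\mu'(t_j)|\big)^2}.$$

The test of Dette and Wu (2019) detects the smaller excess $(nb_n)^{-1/2}$ at regular roots, where $b_n$ is their bandwidth, but its null hypothesis contains only smooth trends. The next section shows that this difference cannot be avoided.

## 4. The power envelope

In this section the errors are i.i.d. $\mathcal N(0,\sigma^2)$ and $\mu_0,\sigma$ are known, unless stated otherwise. Then $\tau^2=2\sigma^4$. Let $\Pi_n(\mu)$ be the largest power at $\mu$ among all randomized tests whose rejection probability is at most $\alpha$ at every vector in $H_0$. The maximizing test may depend on $\mu$.

**Theorem 4.1.** *Uniformly over $\mu\in\mathcal S_L$ and $\Delta\in[\Delta_0,T_{n,c})$,*

$$\Pi_n(\mu)=\Phi\Big(\frac{I(h_\mu)}{\sqrt2\,\sigma^2}-z\Big)+o(1)=\max\big\{\alpha,\ \mathbb P_\mu(\text{test (2.5) rejects})\big\}+o(1),\tag{4.1}$$

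*where the test is calibrated as in situation (a).*

So the test is asymptotically uniformly most powerful over those smooth trends at which power exceeding $\alpha$ is possible at all. In the setting of Corollary 3.1, estimating $\mu_0$ and $\sigma$ as in (b) costs nothing to first order.

The least favourable null distribution has a simple form. Each mean beyond the level is moved at random, either onto the level or further away from it, in such a way that its expectation is unchanged. These two positions are exactly the points of equality in (2.1).

The last two results show that both sources of information used by the test are needed.

**Proposition 4.1.** *Fix $\mu\in\mathcal S_L$ with $T_c>0$ and $a\in(0,\sigma^2)$. Suppose that a test has level $\alpha$ on $H_0$ for independent $\mathcal N(0,\sigma^2(i/n))$ errors, for every $C^\infty$ function $\sigma^2(\cdot)$ with $|\sigma^2(\cdot)-\sigma^2|\le a$. Then there is $b>0$ such that its power at $\mu$, with constant variance $\sigma^2$, is at most $\alpha+o(1)$ whenever $T_{n,c}-\Delta\le b$.*

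**Proposition 4.2.** *Fix $\varepsilon\in(0,1)$ and $\mu\in\mathcal S_L$ with a root $t_1\in(0,1)$ at which $\mu'(t_1)\neq0$. If $T_{n,c}-\Delta\le n^{-\varepsilon}$, then every level $\alpha$ test which is symmetric in $X_1,\dots,X_n$ has power at most $\alpha+o(1)$ at $\mu$.*

## 5. Further discussion

For the one-sided excess measures, replace $|\hat m_i|$ by $\pm\hat m_i$ and $\hat\omega_i$ by $\pm1$. The proofs are unchanged.

The rates in Corollary 3.1 remain optimal for dependent Gaussian errors whose covariance matrices have eigenvalues bounded away from zero. Such errors are the sum of white noise and an independent Gaussian vector, so the upper bound on the power in Theorem 4.1 applies.

We prove optimality of the constant only for Gaussian white noise. For other error laws, a statistic adapted to the density may do better than the square. All results are asymptotic, the remainder estimates are crude, and we have not studied the test by simulation.

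## 6. Proofs of main results

Uniform statements are proved along arbitrary sequences of mean vectors and thresholds. Constants $C$ may change from line to line, and $n$ is always sufficiently large. We write $\rho_n=n^{-1/80}$ and $\xi_i=s_i-\epsilon_i^2$. The filter $\tilde G-G^2$ of $\xi_i$ is centered and $2$-regular. The lemmas used below are proved in Section 7.

### 6.1 A stochastic expansion

Let $m_i$ be defined as $\hat m_i$, with $X_j$ and $\hat\mu_0$ replaced by $\mu_j$ and $\mu_0$. Put $\bar x_i=(|m_i|-c)_+$, and mark quantities computed from $\bar x$ by a bar. Let $E_n$ be the intersection of the event in Assumption 2.2 with

$$\Big\{\max_i|\hat m_i-m_i|\le\tfrac12n^{-3/8}\Big\}.$$

The difference $\hat m_i-m_i$ does not involve the means, and Lemma 7.4(c) gives $\mathbb P(E_n)\to1$.

Put $\theta_i=\hat\omega_i(\mu_i-\hat\mu_0)-c-e_n$, so that $Y_i=\theta_i+\hat\omega_i\epsilon_i$. Suppressing the argument $h$, we have the identity

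$$S=\sum_i\{1-(1-\hat u_i\theta_i)^2\}+\sum_ia_i\epsilon_i+\sum_i\hat u_i^2\xi_i-r,\tag{6.1}$$

where

$$a_i=2\hat\omega_i\hat u_i(1-\hat u_i\theta_i),\qquad r=\sum_i\hat u_i^2(s_i-\hat s_i+e_n).$$

On $E_n$ we have $0\le r\le2e_n\sum\hat u_i^2$. For deterministic $h$, both $\hat u_i$ and $a_i$ are $\mathcal F_{i-\ell}$-measurable.

Let $F_n$ be the event that the algorithm passes step 2. Since $\hat V\le n$ and $\hat h\le h_+$, on $F_n$ we have

$$\hat h^{-2}\le\sqrt n\log n,\qquad \hat d(\hat h)\ge n^{4/5}/\log^5n.\tag{6.2}$$

Moreover $\sum\hat u_i^2\le\sqrt n\,\hat d$, and $\hat D\asymp\hat d$ with probability tending to one.

**Proposition 6.1.** *There are random variables $Z_n\Rightarrow\mathcal N(0,1)$ such that on $F_n$, outside an event of probability $o(1)$, we have at $h=\hat h$*

$$\sum_i\hat u_i^2\xi_i=\hat D\,(Z_n+o_P(1)),\qquad \Big|\sum_ia_i\epsilon_i\Big|\le n^{7/10}+n^{-3/5}\sum_ia_i^2.\tag{6.3}$$

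*Proof.* We first confine $\hat h$ to two deterministic values. Let $\mathcal H^*$ consist of those $h\in\mathcal H$ which satisfy

- $\bar I(h)\ge1/(2\log n)$;
- $\bar M(h)+\rho_n\bar V(h)\ge n\Delta$;
- either $h=h_+$ or $\bar M(\kappa_nh)-\rho_n\bar V(\kappa_nh)<n\Delta$.

On $E_n\cap F_n$, Lemma 7.2 with base vector $\hat x$ shows that $\hat h$ has the first property. As $\bar I$ is increasing, the same lemma with base vector $\bar x$ applies at $\hat h$, and at $\kappa_n\hat h$ if $\hat h<h_+$. This gives the other two properties, so $\hat h\in\mathcal H^*$.

If $h,h'\in\mathcal H^*$ and $h'\ge\kappa_n^2h$, then

$$\bar M(\kappa_nh)-\bar M(h')<\rho_n\{\bar V(\kappa_nh)+\bar V(h')\}.$$

This contradicts Lemma 7.1(b), because $\rho_n\log n\to0$. Hence $\mathcal H^*\subset\{h^*,\kappa_nh^*\}$ for its smallest element $h^*$. If $\mathcal H^*$ is empty, there is nothing to prove.

The second claim in (6.3) now follows from Lemma 7.4(a), applied at both points with $K_1=n^{7/10}$ and $K_2=n^{-3/5}$.

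For the first claim, fix $h\in\mathcal H^*$. By Lemma 7.2, $\sum(\hat u_i^2-\bar u_i^2)^2\le\rho_n\bar d^{\,2}$ on $E_n$. Lemma 7.4(a) with $K_1=\rho_n^{1/4}\bar d$ and $K_2=\rho_n^{-3/4}/\bar d$ yields

$$\sum_i(\hat u_i^2-\bar u_i^2)\xi_i=o_P(\bar d).$$

By Lemma 7.1(a), $\bar u_i^2(h)=(1+O(1/\log n))\bar u_i^2(h^*)$ uniformly in $i$. Hence (7.2) gives

$$\sum_i\{\bar u_i^2(h)-\bar u_i^2(h^*)\}\xi_i=o_P(\bar d).$$

The same two bounds on the weights, together with Assumption 2.2, show that $\hat D(h)/\bar D(h^*)\to1$ in probability.

Finally, put $Z_n=\sum\bar u_i^2(h^*)\xi_i/\bar D(h^*)$. Its weights are deterministic and constant on blocks of length $\ell$, and $\max_i\bar u_i^4/\bar d^{\,2}\le1/\bar V(h^*)\to0$. So $Z_n\Rightarrow\mathcal N(0,1)$ by Lemma 7.4(b). $\square$

### 6.2 Proof of Theorem 3.1

We work on $E_n\cap F_n$ at $h=\hat h$. Let

$$R_i=(1-\hat u_i\theta_i)^2-\mathbf 1(\theta_i\le0),\qquad R=\sum_iR_i.$$

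By (2.1), $R_i\ge0$. On $E_n$, $\theta_i>0$ implies $|\mu_i-\mu_0|>c$. Under $H_0$ the first sum in (6.1) is therefore

$$\#\{i:\theta_i>0\}-R\le n\Delta-R.$$

The slack $R$ absorbs the linear term, however large the means are. Since $(1-\hat u_i\theta_i)^2\le1+R_i$ and $\hat u_i\le1/\hat h$, we have

$$\sum_ia_i^2\le4\sqrt n\,\hat d+4\hat h^{-2}R.$$

By (6.2) and (6.3),

$$\Big|\sum_ia_i\epsilon_i\Big|\le n^{7/10}+4n^{-1/10}\hat d+4n^{-1/10}(\log n)R\le o(\hat d)+R.$$

As $r\ge0$, it follows that $S-n\Delta\le\hat D(Z_n+o_P(1))$. The rejection probability is thus at most $\mathbb P(Z_n+o_P(1)>z)+o(1)\to\alpha$. $\square$

### 6.3 Proof of Theorem 3.2

A Taylor expansion gives, for $i^*\ge2k$,

$$|m_i-(\mu_i-\mu_0)|\le C(k^2/n^2+\ell/n)=O(n^{-2/5}).$$

For the remaining indices $x_i=\hat x_i=0$, because $\mu(0)=\mu_0$ and $c>0$. Hence on $E_n$ we have $\max_i|\hat x_i-x_i|\le n^{-3/8}$. Moreover,

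$$\theta_i=\hat x_i+\varrho_i\quad\text{with}\quad|\varrho_i|\le2n^{-3/8}\qquad\text{whenever }\hat u_i>0.\tag{6.4}$$

*The selected scale.* We have $M(h_n)\ge n\Delta$. If $h_n=h_+$, then $I(h_n)\gtrsim\log^{5/2}n$ by Lemma 7.3. Otherwise $I(h_n)\asymp\Lambda_n(\mu)$. So $I(h_n)$ is bounded away from zero, which implies $h_n\gtrsim n^{-1/4}$.

On $E_n$, Lemmas 7.1(b) and 7.2 show that $\hat M\ge n\Delta$ at the grid point in $(h_n\kappa_n^{-2},h_n\kappa_n^{-1}]$. They also show that $\hat M<n\Delta$ at every grid point $h\ge\kappa_nh_n$; such points exist only if $h_n=h_\mu$. Therefore $\hat h/h_n\to1$. By Lemmas 7.1(a) and 7.2,

$$\mathbb P(F_n)\to1,\qquad \hat V(\hat h)/V(h_n)\to1,\qquad \hat D(\hat h)/D(h_n)\to1\tag{6.5}$$

in probability.

*The drift.* Write $\hat q_i=\hat u_i\hat x_i=q(\hat x_i/\hat h)$. By (6.4),

$$1-(1-\hat u_i\theta_i)^2=\hat q_i+\hat q_i(1-\hat q_i)+2\hat u_i(1-\hat q_i)\varrho_i-\hat u_i^2\varrho_i^2.$$

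Hölder's inequality and (6.2) give

$$\sum_i\hat u_i|\varrho_i|\le2n^{3/8}\hat d^{\,1/2}=o(\hat d),\qquad \sum_i\hat u_i^2\varrho_i^2\le4n^{-1/4}\hat d.$$

The first sum in (6.1) thus equals $\hat M+\hat V+o(\hat d)$.

*The remainders.* By (6.4), $|a_i|\le4\hat u_i$, so the linear term is $o_P(\hat d)$ by (6.2) and (6.3). By Lemmas 7.1(a) and 7.2 and condition (3.2),

$$r\le Ce_n\sum_iu_i^2(h_n)+Ce_n\sqrt{n\rho_n}\,d(h_n)=o(V(h_n)).$$

Combining these estimates with (6.3) and (6.5), we obtain

$$\frac{S(\hat h)-n\Delta}{\hat D(\hat h)}=\frac{\hat M(\hat h)-n\Delta}{\hat D(\hat h)}+(1+o_P(1))\frac{V(h_n)}{D(h_n)}+Z_n+o_P(1).$$

The first term on the right is nonnegative. If $\Lambda=\infty$, the second term diverges and we are done.

If $\Lambda<\infty$, Lemma 7.3 gives $h_\mu=O(n^{-1/5})$. Then $h_n=h_\mu$ and $\hat h<h_+$, so $\hat M(\kappa_n\hat h)<n\Delta$. By Lemma 7.1(b), the first term is at most $(\kappa_n^4-1)\hat V/\hat D=o_P(1)$. The second term converges to $\Lambda$. $\square$

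### 6.4 Proof of Corollary 3.1

Put $\gamma=1/(v+1)$ and $F(x)=T_c-T_{c+x}$. Then $F(x)\sim Ax^\gamma$ as $x\downarrow0$, and $F(x)\le Cx^\gamma$ for all $x>0$. Piecewise monotonicity gives $\#\{i:0<x_i\le x\}=nF(x)+O(1)$ uniformly in $x$, and $T_{n,c}=T_c+O(1/n)$.

Let $\phi$ be one of $1-q$, $g^2$ and $g^4$. These functions have bounded variation, vanish at infinity and satisfy $\int y^\gamma|d\phi|<\infty$. Integration by parts and dominated convergence give, as $h\to0$,

$$\frac1n\sum_{i:x_i>0}\phi(x_i/h)=-Ah^\gamma\int_0^\infty y^\gamma\,d\phi(y)+o(h^\gamma)+O(1/n).$$

Substitute $y=q^{3/4}(1-q)^{-1/4}$. For $\phi=1-q$ we get $-\int y^\gamma d\phi=\beta_v$. For $\phi=g^4=q(1-q)$ we get

$$-\int y^\gamma d\phi=\int_0^1(2q-1)q^{3\gamma/4}(1-q)^{-\gamma/4}dq=\frac{2\beta_v}{4v+5}.$$

Consequently

$$h_\mu\sim\Big(\frac b{A\beta_v}\Big)^{v+1}n^{-\frac{v+1}{4v+5}},\qquad V(h_\mu)\sim\frac{2b}{4v+5}\,n^{\frac{4v+4}{4v+5}}.$$

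The same calculation near each root, with the continuity of $\tau$, gives $D(h_\mu)\sim\bar\tau\,d(h_\mu)$. Hence $\Lambda_n(\mu)$ converges to (3.3).

Finally, $\sum g^2(x_i/h_\mu)\asymp V(h_\mu)$. So (3.2) reduces to $e_n=o(h_\mu^2)$, which holds because $(2v+2)/(4v+5)<1/2$. $\square$

### 6.5 Proof of Theorem 4.1

By passing to subsequences we may assume that $\Lambda_n(\mu)\to\Lambda\in[0,\infty]$.

By Theorem 3.1, multiplying the test (2.5) by a factor $1-o(1)$ gives a test of exact level $\alpha$. Together with Theorem 3.2 and the constant test, this shows

$$\Pi_n(\mu)\ge\max\{\alpha,\mathbb P_\mu(\text{test (2.5) rejects})\}-o(1)\ge\Phi(\Lambda-z)-o(1).$$

It remains to prove $\limsup\Pi_n(\mu)\le\Phi(\Lambda-z)$ for $\Lambda<\infty$. After rescaling we may assume $\sigma=1$.

Fix $\kappa>1$ and let $h=\max(\kappa h_\mu,n^{-1/3})$. By Lemmas 7.3 and 7.1(a),

$$h=O(n^{-1/5}),\qquad I(h)\le\max\{\kappa^4I(h_\mu),n^{-1/6}\}.\tag{6.6}$$

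*A prior on the null hypothesis.* Let $q_i=q(x_i/h)$, let $\omega_i$ be the sign of $\mu_i-\mu_0$, and let $\mathcal J=\{i:x_i\ge n^{-3/5}\}$. With independent Bernoulli$(q_i)$ variables $B_i$, define

$$\mu_i'=\begin{cases}\mu_0+\omega_i(c+B_ix_i/q_i),&i\in\mathcal J,\\ \mu_0+\omega_ic,&0<x_i<n^{-3/5},\\ \mu_i,&x_i=0.\end{cases}$$

The number of exceedances of $\mu'$ is $\sum_{\mathcal J}B_i$. Its mean is at most $M(h)$ and its variance is at most $V(h)$. By Lemma 7.1(b),

$$\Gamma:=n\Delta-M(h)\ge\tfrac13(1-\kappa^{-4})V(h).$$

If $M(h)<n\Delta_0/2$, then $\Gamma\ge n\Delta_0/2$. Otherwise $V(h)\gtrsim n^{2/3}$ by Lemma 7.3. In both cases $\Gamma\to\infty$. By Chebyshev's inequality, $\mu'$ violates $H_0$ with probability at most $V(h)/\Gamma^2\le C/\Gamma\to0$. Every level $\alpha$ test therefore rejects with probability at most $\alpha+o(1)$ under the mixture.

*The likelihood ratio.* The deterministic shifts outside $\mathcal J$ have squared Euclidean norm at most $n^{-1/5}$. They change the law by $o(1)$ in total variation, so we ignore them.

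For $i\in\mathcal J$ the variable $\zeta_i=\mu_i'-\mu_i$ is centered. By (2.2), its variance is

$$w_i=x_i^2(1-q_i)/q_i=h^2g^2(x_i/h).$$

Thus $\max w_i\to0$ and $\sum w_i^2\le I^2(h)$. Since $q(y)\gtrsim\min(y^{4/3},1)$, we also have

$$|\zeta_i|\le\frac{x_i}{q_i}\le C\big(h^{4/3}x_i^{-1/3}+x_i\big)\le C(n^{-1/15}+x_i).$$

Under $\mathbb P_\mu$ the likelihood ratio of the mixture is $\prod_{\mathcal J}L_i$. Expanding in Hermite polynomials gives

$$L_i=\mathbb E_\zeta\exp(\zeta_i\epsilon_i-\zeta_i^2/2)=1+\tfrac12w_i(\epsilon_i^2-1)+W_i.$$

The $W_i$ are independent and centered, and, because $x_i\le L$,

$$\mathbb EW_i^2=\sum_{j\ge3}\frac{(\mathbb E\zeta_i^j)^2}{j!}\le Cw_i^2(n^{-2/15}+x_i^2).$$

Now $w_i^2x_i^2=h^6g^2(x_i/h)q_i^2\le h^6$. Hence

$$\sum_{\mathcal J}\mathbb EW_i^2\le Cn^{-2/15}I^2(h)+Cnh^6\to0.$$

Pass to a subsequence along which $\frac12\sum w_i^2\to\Lambda'^2$. By (6.6), $\Lambda'\le\kappa^4\Lambda$. The bounds above imply

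$$\sum(L_i-1)\Rightarrow\mathcal N(0,\Lambda'^2),\qquad \sum(L_i-1)^2\to\Lambda'^2,\qquad \max|L_i-1|\to0,$$

the last two in probability. Therefore $\sum\log L_i\Rightarrow\mathcal N(-\Lambda'^2/2,\Lambda'^2)$.

By the Neyman–Pearson lemma and contiguity, a test with rejection probability at most $\alpha+o(1)$ under the mixture has power at most $\Phi(\Lambda'-z)+o(1)$ at $\mu$. Letting $\kappa\downarrow1$ completes the proof. $\square$

### 6.6 Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* Choose an interval on which $|\mu-\mu_0|>c$, and a nonzero $C^\infty$ function $0\le w\le a$ supported in it. Let $\mu_i'=\mu_i+w(i/n)^{1/2}N_i$, where the $N_i$ are i.i.d. standard normal. With means $\mu_i'$ and error variances $\sigma^2-w(i/n)$, the unconditional law of the data is exactly $\mathbb P_\mu$.

By the law of large numbers, $T_{n,c}(\mu)-T_{n,c}(\mu')$ converges in probability to

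$$2b:=\int_{\{w>0\}}\mathbb P\big(|\mu(t)-\mu_0+w(t)^{1/2}N_1|\le c\big)\,dt>0.$$

If $T_{n,c}(\mu)-\Delta\le b$, then $\mu'$ satisfies $H_0$ with probability tending to one. $\square$

*Proposition 4.2.* We match moments in the spirit of Lepski, Nemirovski and Spokoiny (1999), using the classical device of changing the constant term of a polynomial. Let $\sigma=1$, $w=n^{-\varepsilon/2}$, and fix an integer $K>2/\varepsilon$.

Choose a small constant $a$ such that $\prod_{j=0}^{K-1}(y-j)+a$ has $K$ simple real roots, one negative and all others positive. By continuity there is $\eta\in(0,1)$ such that $\prod_j(y-y_j)+a$ has the same property whenever $y_j\in(j,j+\eta)$ for all $j$. By Newton's identities, its roots $y_j'$ have the same power sums of orders $1,\dots,K-1$ as the $y_j$.

Near $t_1$, each window $x_i/w\in(j,j+\eta)$ contains a number of indices of order $nw$. We can therefore form $\lceil n^{1-\varepsilon}\rceil$ disjoint groups, each with one index from every window. In each group, replace the values $|\mu_i-\mu_0|-c=wy_j$ by $wy_j'$. This removes one exceedance per group, so the new vector satisfies $H_0$.

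The rejection probability of a symmetric test is unchanged if the means are permuted at random within each group. For one group, expand the two permutation mixtures in Hermite polynomials around the Gaussian law whose $K$ means all equal $\mu(t_1)$. The coefficients of total degree less than $K$ are symmetric polynomials of degree less than $K$ in the means, so they agree. The two mixtures thus differ by $O(w^K)$ in total variation. Summing over the groups gives $O(nw^K)\to0$. $\square$

## 7. Some technical results

### 7.1 The smoothed count

**Lemma 7.1.** *Let $x\neq0$, $h>0$ and $\kappa>1$.*

*(a) We have $\kappa^{-4/3}u_i(h)\le u_i(\kappa h)\le u_i(h)$, and*
$$\kappa^{-4/3}\le\frac{V(\kappa h)}{V(h)}\le\kappa^4,\qquad \kappa^{4/3}\le\frac{I(\kappa h)}{I(h)}\le\kappa^4.$$

*(b) We have*
$$\tfrac13(1-\kappa^{-4})\max\{V(h),V(\kappa h)\}\le M(h)-M(\kappa h)\le(\kappa^4-1)V(h).$$

*Proof.* Differentiating $\log y=\frac34\log q-\frac14\log(1-q)$ gives

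$$\frac{dq}{d\log y}=\frac{4g^4}{3-2q}\in\big[\tfrac43g^4,\,4g^4\big],\qquad \frac{d\log g}{d\log y}=\frac{1-2q}{3-2q}\in\big[-1,\tfrac13\big].\tag{7.1}$$

The second relation proves (a). By the first, $M(h)-M(\kappa h)$ lies between $4/3$ and $4$ times $\int_1^\kappa V(rh)\,dr/r$. By (a),

$$\max\{r^{-4/3}V(h),(r/\kappa)^4V(\kappa h)\}\le V(rh)\le r^4V(h).$$

Integrating, and using $1-\kappa^{-4/3}\ge\frac13(1-\kappa^{-4})$, we obtain (b). $\square$

**Lemma 7.2.** *Let $x,x'\in[0,\infty)^n$ satisfy $\max_i|x_i-x_i'|\le n^{-3/8}$. Let $h\le h_+$, and suppose that $I(h)\ge1/(2\log n)$ for the base vector $x$. Then, for $n$ larger than an absolute constant,*

$$|M'(h)-M(h)|+|V'(h)-V(h)|\le\rho_nV(h),\qquad \sum_i\{u_i'^2(h)-u_i^2(h)\}^2\le\rho_nd^2(h),$$

*where primes refer to $x'$.*

*Proof.* Put $y_i=x_i/h$, $y_i'=x_i'/h$, $\pi=n^{-3/8}/h$ and $\vartheta=n^{-1/70}$. Define

$$\delta_i=|q(y_i')-q(y_i)|+\{g^2(y_i')-g^2(y_i)\}^2.$$

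If $y_i\ge\pi/\vartheta$, then $|y_i'/y_i-1|\le\vartheta$, and (7.1) gives $\delta_i\le C\vartheta g^4(y_i)$. Otherwise $y_i,y_i'\le2\pi/\vartheta$, and $g^4\le q\le y^{4/3}$ gives $\delta_i\le C(\pi/\vartheta)^{4/3}$. Furthermore,

$$n\pi^{4/3}=h^{-4}n^{1/2}h^{8/3}\le h^{-4}n^{-1/30}\log^3n,\qquad h^{-4}\le4V(h)\log^2n.$$

Hence $\sum\delta_i\le Cn^{-1/70}(\log n)^5V(h)$. This proves all claims, because $g^4=q(1-q)$ is a $1$-Lipschitz function of $q$. $\square$

**Lemma 7.3.** *Let $x$ be derived from $\mu\in\mathcal S_L$. If $h\ge n^{-1/3}$ and $M(h)\ge n\Delta_0/2$, then $V(h)\ge c_0nh$ for large $n$, where $c_0>0$ depends only on $L$ and $\Delta_0$. In particular $I^2(h)\ge c_0nh^5$.*

*Proof.* For some $i$ we have $q(x_i/h)\ge\Delta_0/2$, that is, $x_i\ge y_0h$ with $y_0=q^{-1}(\Delta_0/2)$. The sequence $(x_j)$ starts from $0$ and has increments of size at most $L/n$. So at least $ny_0h/(2L)-1$ of its terms lie in $[y_0h/2,y_0h]$. The function $g$ is bounded away from zero on $[y_0/2,y_0]$. $\square$

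### 7.2 Weighted sums of locally stationary variables

Let $\zeta_i=\Xi(i/n,\mathcal F_i)$ for a centered $2$-regular filter $\Xi$, and let $\tau^2(t)$ denote its long-run variance. Write $P_j=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$. As in Wu (2005), the decomposition $\zeta_i=\sum_{j\ge0}P_{i-j}\zeta_i$ gives, for deterministic $b_i$,

$$\Big\|\sum_ib_i\zeta_i\Big\|_2\le\Theta(\Xi)\Big(\sum_ib_i^2\Big)^{1/2},\qquad \Theta(\Xi)=\sum_{j\ge0}\sup_t\|P_0\Xi(t,\mathcal F_j)\|_2<\infty.\tag{7.2}$$

The filter $\Xi_m(t,\mathcal F_i)=\mathbb E\{\Xi(t,\mathcal F_i)\mid\eta_{i-m+1},\dots,\eta_i\}$ satisfies $\sup_t\|\Xi-\Xi_m\|_2\le C\chi^m$. Hence $\Theta(\Xi-\Xi_m)\to0$ as $m\to\infty$. We write $\zeta_i^{(m)}=\Xi_m(i/n,\mathcal F_i)$.

**Lemma 7.4.**

*(a) If each $a_i$ is $\mathcal F_{i-\ell}$-measurable, then for all $K_1,K_2>0$,*
$$\mathbb P\Big(\Big|\sum_ia_i\zeta_i\Big|>K_1+K_2\sum_ia_i^2\Big)\le\frac{C\ell^2}{K_1K_2}.$$

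*(b) Let the $b_i$ be deterministic and constant on consecutive blocks of length $\ell$, with $\sum b_i^2=1$ and $\max|b_i|\to0$. If $\inf_t\tau(t)>0$, then*
$$\sum_ib_i\zeta_i\Big/\Big(\sum_ib_i^2\tau^2(i/n)\Big)^{1/2}\Rightarrow\mathcal N(0,1).$$

*(c) Let $\Xi$ be $4$-regular. Consider at most $n$ sums $\sum_jb_j\zeta_j$, each with at most $2k$ terms and deterministic $|b_j|\le2/k$. Their maximum modulus is $O_P(n^{-2/5}\log^3n)$.*

*Proof.* (a) The inequality of Dubins and Savage (1965) states that martingale differences $\xi_j'$ with conditional variances $v_j$ satisfy

$$\mathbb P\Big(\sum_{j\le N}\xi_j'\ge a+b\sum_{j\le N}v_j\ \text{ for some }N\Big)\le\frac1{1+ab}\qquad(a,b>0).$$

By truncation we may assume that the $a_i$ are bounded. Within each residue class modulo $\ell$, the variables $a_i\zeta_i^{(\ell)}$ are martingale differences with conditional variances at most $Ca_i^2$. Apply the inequality to each class and each sign, with $a=K_1/(2\ell)$ and $b=K_2/(2C)$. It follows that

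$$\Big|\sum_ia_i\zeta_i^{(\ell)}\Big|\le\frac{K_1}2+\frac{K_2}2\sum_ia_i^2$$

outside an event of probability at most $C\ell^2/(K_1K_2)$. In addition,

$$\Big|\sum_ia_i(\zeta_i-\zeta_i^{(\ell)})\Big|\le\frac{K_2}2\sum_ia_i^2+\frac1{2K_2}\sum_i(\zeta_i-\zeta_i^{(\ell)})^2.$$

By Markov's inequality, the last term exceeds $K_1/2$ with probability at most $Cn\chi^{2\ell}/(K_1K_2)$.

(b) Fix $m$, and let $\tau_m^2$ be the long-run variance of $\Xi_m$. For each fixed $j$, the block structure gives $\sum_i(b_{i+j}-b_i)^2\to0$. With the Lipschitz property of the filter, this yields

$$\operatorname{Var}\Big(\sum_ib_i\zeta_i^{(m)}\Big)=\sum_ib_i^2\tau_m^2(i/n)+o(1).$$

The set $\{\Xi_m(t,\mathcal F_0):t\in[0,1]\}$ is compact in $L^2$. Its squares are therefore uniformly integrable, and Lindeberg's condition holds.

By Orey (1958), the row sums of a centered $m$-dependent array are asymptotically normal if Lindeberg's condition holds, the sum of the variances is bounded, and the variance of the sum has a positive limit. For large $m$ this applies along subsequences. Now let $m\to\infty$, using (7.2) and $\sup_t|\tau_m-\tau|\le\Theta(\Xi-\Xi_m)$.

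(c) With probability tending to one, $\max_j|\zeta_j-\zeta_j^{(\ell)}|\le1/n$ and $\max_j|\zeta_j^{(\ell)}|\le n^{1/3}$. Truncating $\zeta_j^{(\ell)}$ at $n^{1/3}$ changes its mean by $O(1/n)$. Within a residue class modulo $\ell$, the truncated and centered summands are independent, are bounded by $4n^{1/3}/k$, and have total variance $O(1/k)$.

By Bernstein's inequality, their sum exceeds $k^{-1/2}\log n$ in modulus with probability at most $2\exp(-C^{-1}\log^2n)$. A union bound over all sums and all $\ell$ classes completes the proof. $\square$
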